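\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Vmin}{\widehat V_{\min}}
\newcommand{\Vmax}{\widehat V_{\max}}

\title{\bf A Short Proof of the Guarantees for\\ Bellman Residual Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zanette and Wainwright showed that self-normalized tests of the Bellman
residual yield confidence intervals and an oracle inequality for offline
reinforcement learning. We give a short, self-contained proof that covers
adaptively collected data and non-parametric function classes. One additive
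inequality for a quadratic function of the test function controls the numerator
and the denominator of each test together. This removes the separate comparison
of empirical and population norms, the localization step, and the appeal to
Bernstein's inequality. The probabilistic part uses only Markov's inequality and
one union bound. We also show that the radius printed in the original general
theorem needs a correction, and prove both the corrected statement and the
version that the original proof works with.
\end{abstract}

\section{Introduction}

In offline reinforcement learning, policies for an unknown Markov decision
process (MDP) must be evaluated and selected from recorded transitions. One
family of methods checks a candidate action-value function by averaging its
temporal difference errors against test
functions~\cite{ASM08,JH20,UIJ21}. Bellman residual orthogonalization, due to
Zanette and Wainwright~\cite{ZW22}, divides each average by a regularized
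empirical norm of the test function, and keeps the candidates for which all
these ratios are small. Their main theorem states that the surviving candidates
give valid confidence intervals of controlled width, and that the pessimistic
policy satisfies an oracle inequality.

The only proof of this theorem that we know is the original one. It first
shows that the empirical and population denominators are uniformly comparable.
It then bounds the numerators by localization and chaining, and finally
discretizes the supremum of the ratios over value functions and policies.

Our proof never estimates a ratio. Let $\Delta$ be a temporal difference error
and $g$ a rescaled test function, and consider the function
\[
  6g\Delta+4g^2 .
\]
Its part that is odd in $g$ is the numerator of the test, and its even part
determines the denominator. A deviation bound for this one function, used at
$g$ and at $-g$, therefore controls both. Our contributions are as follows.

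\paragraph{A deterministic reduction.}
A few lines of algebra derive all the guarantees from that deviation bound
(Proposition~\ref{prop:det}). For finite classes and i.i.d.\ data, a union
bound then finishes the proof (Theorem~\ref{thm:finite}).

\paragraph{General classes and adapted data.}
One telescoping sum extends the bound to the general setting
(Theorem~\ref{thm:general}). The proofs quote no concentration inequality and no
result on empirical processes, and all constants are explicit.

\paragraph{The radius.}
The general theorem of~\cite{ZW22} is stated with one tuning of the radius and
proved with another. Read literally, the stated tuning fails
(Section~\ref{sec:radius}). Theorem~\ref{thm:general} corrects it, and
Corollary~\ref{cor:critical} gives the tuning of the original proof.
Section~\ref{sec:comparison} compares the two proofs, and
Section~\ref{sec:literature} credits the techniques that we borrow.

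\section{Background and set-up}

\subsection{Markov decision processes and Bellman errors}

Consider an MDP with discount $\gamma\in[0,1)$, mean reward $r(s,a)$, transition
kernel $p$ and initial distribution $\nu$. A policy $\pi$ has value $V^\pi$ from
$\nu$, and $\E_\pi$ denotes expectation under its normalized discounted
occupancy measure. Write $Q(s,\pi)=\E_{A\sim\pi(\cdot\mid s)}Q(s,A)$ and
$Q(\nu,\pi)=\E_{S\sim\nu}Q(S,\pi)$.

A sample $z=(s,a,o,r,s^+)$ consists of a state, an action, an optional
identifier, a reward with $|r|\le1$, and a next state. The temporal difference
error and the Bellman error are
\begin{align*}
 \Delta^\pi Q(z)&=Q(s,a)-r-\gamma Q(s^+,\pi),\\
 \B^\pi Q(s,a)&=Q(s,a)-r(s,a)-\gamma\,\E_{S^+\sim p(\cdot\mid s,a)}Q(S^+,\pi).
\end{align*}

\begin{assumption}[Adapted dataset]\label{asm:data}
Given $z_1,\dots,z_{i-1}$, the triple $(s_i,a_i,o_i)$ has an arbitrary
conditional law $\mu_i$. Given this triple as well, $r_i$ has mean $r(s_i,a_i)$
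and $s_i^+$ has law $p(\cdot\mid s_i,a_i)$.
\end{assumption}

The reference measure $\mu=\frac1n\sum_{i=1}^n\mu_i$ may be random; for i.i.d.\
data it is not. Let $P^{(i)}$ be the conditional law of $z_i$ given the earlier
samples. For a bounded function $v$ of a sample, put
\[
 P_nv=\frac1n\sum_{i=1}^n v(z_i),\qquad
 Pv=\frac1n\sum_{i=1}^nP^{(i)}v,\qquad
 Dv=P_nv-Pv,\qquad
 \|v\|_+^2=P_nv^2+Pv^2 .
\]
The subscripts $n$ and $\mu$ on inner products and norms refer to $L^2(P_n)$ and
$L^2(\mu)$.

\subsection{Function spaces and weak realizability}

Fix a policy class $\Pi$. Each $\pi\in\Pi$ has a class $\Q^\pi$ of predictors
$Q(s,a)$ and a class $\F^\pi$ of test functions $f(s,a,o)$. Their unions over
$\pi$ are $\Q$ and $\F$. As in~\cite{ZW22}, all these functions are bounded by
$1$ in absolute value, so that $|\Delta^\pi Q|\le3$. By
Assumption~\ref{asm:data},
\begin{equation}\label{eq:tower}
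 D(f\Delta^\pi Q)=\langle f,\Delta^\pi Q\rangle_n-\langle f,\B^\pi Q\rangle_\mu,
 \qquad Df^2=\|f\|_n^2-\|f\|_\mu^2 .
\end{equation}

\begin{assumption}[Weak realizability]\label{asm:real}
For each $\pi\in\Pi$, some $Q^\pi_\star\in\Q^\pi$ satisfies
$\E_\pi\B^\pi Q_\star^\pi=0$ and $\langle f,\B^\pi Q^\pi_\star\rangle_\mu=0$ for
all $f\in\F^\pi$.
\end{assumption}

\section{Policy Estimates and Their Guarantees}

\subsection{Constraint sets and confidence intervals}

We recall the estimator of~\cite{ZW22}. Given a radius $\rho>0$, set
\[
 \tau=\sqrt{\rho/n},\qquad \lambda=4\rho/n,\qquad
 \widehat\sigma_f=\sqrt{\|f\|_n^2+\lambda},\qquad
 \sigma_f=\sqrt{\|f\|_\mu^2+\lambda}.
\]
The empirical set of radius $\rho$, the population set of radius $4\rho$, and
the set of weak solutions are
\begin{align*}
 \widehat\Cset_n^\pi&=\{Q\in\Q^\pi:
   |\langle f,\Delta^\pi Q\rangle_n|\le\tau\widehat\sigma_f
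   \text{ for all }f\in\F^\pi\},\\
 \Cset_n^\pi&=\{Q\in\Q^\pi:
   |\langle f,\B^\pi Q\rangle_\mu|\le2\tau\sigma_f
   \text{ for all }f\in\F^\pi\},\\
 \Cset_\infty^\pi&=\{Q\in\Q^\pi:
   \langle f,\B^\pi Q\rangle_\mu=0\text{ for all }f\in\F^\pi\}.
\end{align*}
Let $\Vmin^\pi$ and $\Vmax^\pi$ be the infimum and supremum of $Q(\nu,\pi)$ over
$Q\in\widehat\Cset_n^\pi$. Let $\widetilde\pi$ be any maximizer of $\Vmin^\pi$
over $\Pi$.

\paragraph{Form of guarantees.}
With $U^\pi=\frac1{1-\gamma}\sup_{Q\in\Cset_n^\pi}|\E_\pi\B^\pi Q|$, the claims
to be proved are
\begin{subequations}\label{eq:claims}
\begin{align}
 &\text{Coverage:}&&\Vmin^\pi\le V^\pi\le\Vmax^\pi
   \quad\text{for all }\pi\in\Pi;\label{eq:coverage}\\
 &\text{Width:}&&\max\{|\Vmin^\pi-V^\pi|,\,|\Vmax^\pi-V^\pi|\}\le U^\pi
   \quad\text{for all }\pi\in\Pi;\label{eq:width}\\
 &\text{Oracle inequality:}&&
   V^{\widetilde\pi}\ge\sup_{\pi\in\Pi}\{V^\pi-U^\pi\}.\label{eq:oracle}
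\end{align}
\end{subequations}

\subsection{Finite classes}

\begin{theorem}[Finite classes; {\cite[Theorem 1]{ZW22}}]\label{thm:finite}
Suppose that Assumptions~\ref{asm:data} and~\ref{asm:real} hold, that the data
are i.i.d., and that $\delta\in(0,1)$. If
$\rho\ge400\log(4|\F||\Q||\Pi|/\delta)$, then the guarantees~\eqref{eq:claims}
hold with probability at least $1-\delta$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:prooffinite}.

\section{General Guarantees}

\subsection{A deterministic guarantee}

We call a triple $(g,Q,\pi)$ \emph{good} if it satisfies the offset inequality
\begin{equation}\label{eq:offset}
 \big|D\big(6g\,\Delta^\pi Q+4g^2\big)\big|\le\|g\|_+^2+\tau^2 .
\end{equation}
Each test function is needed at only one scale, the integer
$m_f=\lfloor\sigma_f/\tau\rfloor$. Since $\lambda=4\tau^2$, we have $m_f\ge2$.

\begin{proposition}\label{prop:det}
Suppose that both triples $(\pm f/m_f,Q,\pi)$ are good for every $\pi\in\Pi$,
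$Q\in\Q^\pi$ and $f\in\F^\pi$. Then
\begin{equation}\label{eq:sandwich}
 \Cset_\infty^\pi\subseteq\widehat\Cset_n^\pi\subseteq\Cset_n^\pi
 \qquad\text{for all }\pi\in\Pi .
\end{equation}
Under Assumption~\ref{asm:real}, these inclusions imply the
guarantees~\eqref{eq:claims}.
\end{proposition}
\noindent The proof is in Section~\ref{sec:proofdet}.

\subsection{A high-probability guarantee}

Let $N_u(\cdot)$ be the covering number at radius $u$, with centers in the
class. The metric is the sup-norm on $\F$ and $\Q$, and
$\sup_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1$ on $\Pi$. With
$\phi(t)=\max\{t,\sqrt t\}$, the radius function of~\cite{ZW22} is
\[
 \rho(\epsilon,\delta)
 =n\int_{\epsilon^2}^{\epsilon}\phi\Big(\frac{\log N_u(\F)}n\Big)\,du
 +\log N_\epsilon(\Q)+\log N_\epsilon(\Pi)+\log\frac n\delta .
\]

\begin{theorem}[General classes; cf.\ {\cite[Theorem 3]{ZW22}}]\label{thm:general}
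Suppose that Assumptions~\ref{asm:data} and~\ref{asm:real} hold. Let $n\ge2$,
$\delta\in(0,1)$ and $\epsilon\in(0,1]$. If
\begin{equation}\label{eq:radius}
 \rho\ge6800\,\big\{\rho(\epsilon,\delta)+n\epsilon^2+\log N_\epsilon(\F)\big\},
\end{equation}
then the inclusions~\eqref{eq:sandwich} and the guarantees~\eqref{eq:claims}
hold with probability at least $1-\delta$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:proofgeneral}. It remains valid with
$\sqrt t$ in place of $\phi(t)$.

\subsection{The original tuning and rates}

The proof in~\cite{ZW22} chooses $\epsilon$ with
$n\epsilon^2\gtrsim\rho(\epsilon,\delta)$ and uses a radius of order
$n\epsilon^2$. That version is a special case of Theorem~\ref{thm:general}, with
no additional term.

\begin{corollary}\label{cor:critical}
In Theorem~\ref{thm:general}, suppose that
$\rho(\epsilon,\delta)\le\kappa n\epsilon^2$ for some $\kappa\ge1$. Then
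condition~\eqref{eq:radius} may be replaced by $\rho\ge c\kappa^2n\epsilon^2$,
where $c=6\cdot6800$. In particular, if
$n\epsilon^2\asymp\rho(\epsilon,\delta)$, then a constant multiple of
$\rho(\epsilon,\delta)$ is a valid radius.
\end{corollary}

\begin{proof}
If $\epsilon>1/2$, then $\tau\ge3$. By Cauchy--Schwarz,
$\widehat\Cset_n^\pi=\Cset_n^\pi=\Q^\pi$, so~\eqref{eq:sandwich} holds surely.
If $\epsilon\le1/2$, the integral in $\rho(\epsilon,\delta)$ is at least
$\frac\epsilon2\sqrt{\log N_\epsilon(\F)/n}$ and at most $\kappa\epsilon^2$.
Hence $\log N_\epsilon(\F)\le4\kappa^2n\epsilon^2$, and~\eqref{eq:radius} holds.
\end{proof}

The two rates derived in~\cite{ZW22} are also unchanged. For entropy of order
$d\log(1/u)$ and $\epsilon^2=d/n\le1/2$, the last two terms
of~\eqref{eq:radius} are $O(d\log(n/d))$. For entropy of order $u^{-\alpha}$,
with $\alpha\in(0,2)$ and $\epsilon=n^{-1/(2+\alpha)}$, they are
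$O(n^{\alpha/(2+\alpha)})$. Both quantities already appear in the radii given
there.

\section{Main Proofs}

\subsection{Proof of Proposition~\ref{prop:det}}\label{sec:proofdet}

\paragraph{The inclusions.}
Fix $(f,Q,\pi)$, drop the subscript $f$, and put $d=D(f\Delta^\pi Q)$. For
$g=\pm f/m$, the left side of~\eqref{eq:offset} equals
$|\pm6md+4(\widehat\sigma^2-\sigma^2)|/m^2$. Choose the sign for which the two
terms do not cancel. Since $m\tau\le\sigma$, we get
\[
 6m|d|+4|\widehat\sigma^2-\sigma^2|
 \le\widehat\sigma^2+\sigma^2+m^2\tau^2
 \le3\sigma^2+|\widehat\sigma^2-\sigma^2| .
\]
Thus $2m|d|+|\widehat\sigma^2-\sigma^2|\le\sigma^2$. As $2m\ge\sigma/\tau$ and
$|\widehat\sigma^2-\sigma^2|\ge\sigma|\widehat\sigma-\sigma|$, this gives
$|d|\le\tau(\sigma-|\widehat\sigma-\sigma|)$. By~\eqref{eq:tower}, that is
\begin{equation}\label{eq:both}
 \big|\langle f,\Delta^\pi Q\rangle_n-\langle f,\B^\pi Q\rangle_\mu\big|
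 \le\min\{\tau\widehat\sigma,\;2\tau\sigma-\tau\widehat\sigma\}.
\end{equation}
The first term of the minimum gives
$\Cset_\infty^\pi\subseteq\widehat\Cset_n^\pi$, and the second gives
$\widehat\Cset_n^\pi\subseteq\Cset_n^\pi$.

\paragraph{The guarantees.}
This step is as in~\cite{ZW22}. Telescoping along a trajectory $(S_h,A_h)$ of
$\pi$ yields
\[
 Q(\nu,\pi)-V^\pi=\sum_{h\ge0}\gamma^h\,\E\,\B^\pi Q(S_h,A_h)
 =\frac{\E_\pi\B^\pi Q}{1-\gamma}.
\]
Taking $Q=Q_\star^\pi\in\widehat\Cset_n^\pi$ proves~\eqref{eq:coverage}. Letting
$Q$ range over $\widehat\Cset_n^\pi\subseteq\Cset_n^\pi$
proves~\eqref{eq:width}. Finally,
$V^{\widetilde\pi}\ge\Vmin^{\widetilde\pi}\ge\Vmin^\pi\ge V^\pi-U^\pi$ for every
$\pi$, which is~\eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:prooffinite}

Both theorems rest on the following uncentered variant of
\cite[Lemma B.1]{BT08}.

\begin{lemma}\label{lem:exp}
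For a fixed bounded function $v$ and fixed $t,x>0$, with probability at least
$1-2e^{-nx}$,
\[
 |Dv|\le\|v\|_+^2/t+tx .
\]
\end{lemma}

\begin{proof}
For every real $y$ we have $e^{y-y^2}\le1+y+y^2$: if $y\le1$ then already
$e^y\le1+y+y^2$, and if $y>1$ then the left side is below $1$. Hence
$P^{(i)}e^{v-v^2}\le\exp\{P^{(i)}(v+v^2)\}$. Conditioning successively for
$i=n,\dots,1$ gives $\E\exp\{n(Dv-\|v\|_+^2)\}\le1$. Apply this to $\pm v/t$ and
use Markov's inequality.
\end{proof}

For i.i.d.\ data, the functions $g=\pm f/m_f$ are not random. Since
$|g|\le1/2$, the function $v=6g\Delta^\pi Q+4g^2$ satisfies $|v|\le20|g|$. By
Lemma~\ref{lem:exp} with $t=400$ and $x=\tau^2/400$, the triple $(g,Q,\pi)$ is
good except with probability $2e^{-\rho/400}$. There are at most
$2|\F||\Q||\Pi|$ triples, so a union bound and Proposition~\ref{prop:det}
complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proofgeneral}

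Define
\[
 M=2n\,N_\epsilon(\F)N_\epsilon(\Q)N_\epsilon(\Pi),\qquad
 L=\frac1n\log\frac{4M}\delta,\qquad
 J=\int_{\epsilon^2}^\epsilon\sqrt{\frac{\log N_u(\F)}n}\,du .
\]
Since $\log(8n/\delta)\le4\log(n/\delta)$, condition~\eqref{eq:radius} gives
$\tau^2\ge1700(\epsilon^2+L+J)$. It also gives $\rho\ge1$, so that
$m_f\le\sqrt{n+4}<n+1$. By Proposition~\ref{prop:det}, it suffices to show that,
with probability at least $1-\delta$, every triple $(\theta f,Q,\pi)$ with
$\theta\in\{\pm\frac12,\pm\frac13,\dots,\pm\frac1n\}$ is good.

\paragraph{Decomposition.}
Let $u_k=2^{-k}\epsilon$, and let $K\ge0$ be the first index with
$u_K\le4\epsilon^2$. Fix minimal covers of $\F$ at radii $u_0,\dots,u_K$, and of
$\Q$ and $\Pi$ at radius $\epsilon$. Given $(\theta,f,Q,\pi)$, let $f_k$, $Q_0$
and $\pi_0$ be nearest centers, and put
\[
 g=\theta f,\qquad g_k=\theta f_k,\qquad
 w=6\Delta^\pi Q+4g,\qquad w_0=6\Delta^{\pi_0}Q_0+4g_0 .
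\]
Replacing $Q$ by $Q_0$ changes $\Delta^\pi Q$ by at most $2\epsilon$, and then
replacing $\pi$ by $\pi_0$ changes it by at most $\epsilon$. Also
$|g-g_k|\le u_k/2$. Hence $|w-w_0|\le20\epsilon$, while $|w_0|\le20$. The
function in~\eqref{eq:offset} is
\[
 gw=\underbrace{g_0w_0}_{v_0}
   +\sum_{k=1}^K\underbrace{(g_k-g_{k-1})w_0}_{v_k}
   +\underbrace{(g-g_K)w_0+g(w-w_0)}_{R},
\]
and pointwise we have
\begin{equation}\label{eq:pointwise}
 |v_0|\le20|g_0|,\qquad |v_k|\le30u_k\quad(k\ge1),\qquad
 |R|\le40\epsilon^2+20\epsilon|g|\le\tfrac12g^2+240\epsilon^2 .
\end{equation}

\paragraph{Union bound.}
As $(\theta,f,Q,\pi)$ varies, $v_0$ ranges over at most $M$ fixed functions, and
$v_k$ over at most $MN_{u_k}(\F)^2$. Apply Lemma~\ref{lem:exp} to each possible
$v_0$ with $t=1600$ and $x=L$. Apply it to each possible $v_k$, $k\ge1$, with
\[
 x=x_k:=(k+1)L+\frac2n\log N_{u_k}(\F),\qquad t=\frac{30u_k}{\sqrt{x_k}} .
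\]
The total failure probability is at most
$2M\sum_{k\ge0}\big(\frac{\delta}{4M}\big)^{k+1}\le\delta$. Outside the failure
event, the bounds~\eqref{eq:pointwise} give, for all $(\theta,f,Q,\pi)$,
\[
 |Dv_0|\le\tfrac14\|g_0\|_+^2+1600L,\qquad
 |Dv_k|\le90u_k\sqrt{x_k},\qquad
 |DR|\le\tfrac12\|g\|_+^2+480\epsilon^2 .
\]
The last of these is simply $|DR|\le P_n|R|+P|R|$.

\paragraph{Summation.}
We have $\|g_0\|_+^2\le2\|g\|_+^2+2\|g-g_0\|_+^2\le2\|g\|_+^2+\epsilon^2$. By
the choice of $K$, the disjoint intervals $(u_k/2,u_k]$, $1\le k\le K$, lie in
$[\epsilon^2,\epsilon]$. Since $N_u(\F)$ is non-increasing in $u$,
\[
 \sum_{k=1}^Ku_k\sqrt{x_k}
 \le\epsilon\sqrt L\sum_{k\ge1}2^{-k}\sqrt{k+1}+2\sqrt2\,J
 \le2\epsilon\sqrt L+3J\le\epsilon^2+L+3J .
\]
Adding the bounds on $Dv_0$, $Dv_k$ and $DR$, we obtain
\[
 |D(gw)|\le\|g\|_+^2+571\epsilon^2+1690L+270J\le\|g\|_+^2+\tau^2,
\]
which is~\eqref{eq:offset}. \qed

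\section{Additional Discussion}

\subsection{Comparison with the original proof}\label{sec:comparison}

From~\cite{ZW22} we keep the route through the inclusions~\eqref{eq:sandwich}
and the choice of covering scales. The table shows what becomes of the
ingredients used there to establish the inclusions.

\begin{center}
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\toprule
Original proof & Present proof\\
\midrule
Uniform comparison of $\widehat\sigma_f$ and $\sigma_f$, with its own cover,
concentration bound and case analysis
& Not needed; the sign choice gives~\eqref{eq:both} directly\\[3pt]
Localization to $\{\|f\|_\mu\le\epsilon\}$
& Not needed\\[3pt]
Discretization lemma for a supremum of ratios, conditional on the norm
comparison
& The pointwise bound on $R$\\[3pt]
A quoted martingale Bernstein inequality with random variance, applied to two
processes
& Lemma~\ref{lem:exp}, with $\theta$ included in the union bound\\[3pt]
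A quoted chaining theorem, for mixed sub-Gaussian and sub-exponential increments
& The sum $\sum_k u_k\sqrt{x_k}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The original localization treats a rescaled test function as a member
of $\F$, whereas our argument needs no closure property of $\F$. It also
yields the population radius $4\rho$ exactly.

\subsection{Why the printed radius needs a correction}\label{sec:radius}

The statement of \cite[Theorem 3]{ZW22} takes $\rho=\rho(\epsilon,\delta)$ for
any $\epsilon$ with $n\epsilon^2\le\bar c\,\rho(\epsilon,\delta)$, where
$\bar c$ is a universal constant. Under that condition,
\eqref{eq:radius} asks for a constant multiple of
$\rho(\epsilon,\delta)+\log N_\epsilon(\F)$. Neither the constant nor the second
term can be omitted, as the following example shows.

Take states $(j,\xi)\in\{1,\dots,n\}\times\{\pm1\}$, one action, zero rewards,
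$\gamma=0$ and uniform $\nu$. Let the only predictor be $Q(j,\xi)=\xi$, and let
$s_i=(i,\xi_i)$ with independent uniform signs $\xi_i$. If the test functions
depend only on $j$, then both assumptions hold and
$\langle f,\Delta^\pi Q\rangle_n=\frac1n\sum_if(i)\xi_i$. Coverage fails whenever
$Q$ is rejected, because $\widehat\Cset_n^\pi$ is then empty. Take
$\epsilon=1/n$, which meets the printed condition in both cases below once $n$
is large.

\paragraph{The entropy term.}
Let $\F=\{\pm1\}^n$ and $\delta=1/2$, so that
$\rho(\epsilon,\delta)\le1+\log(2n)$. The test function $f(i)=\xi_i$ has
$\langle f,\Delta^\pi Q\rangle_n=1$. If $\rho$ is any constant multiple of
$\rho(\epsilon,\delta)$, then $\tau\widehat\sigma_f\to0$, and $Q$ is surely
rejected for large $n$.

\paragraph{The constant.}
Let $\F=\{1\}$ and $\delta=ne^{-n/10}$. With $\rho=\rho(\epsilon,\delta)=n/10$,
the predictor is rejected when $|\frac1n\sum_i\xi_i|>y:=\sqrt{0.14}$. By
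Cram\'er's theorem this has probability $e^{-n(I+o(1))}$, where
$I=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)<0.08$. This probability exceeds
$\delta$ for large $n$.

\subsection{Additional literature}\label{sec:literature}

The use of a quadratic offset in place of localization, with ordinary
chaining~\cite{Dud67} below the coarsest scale, comes from Rakhlin and
Sridharan~\cite{RS14} and Liang, Rakhlin and Sridharan~\cite{LRS15}. Offsets
containing both empirical and population squares appear in~\cite{KRV22}, and
offset chaining for dependent data appears in~\cite{ZSM22}. The supermartingale
behind Lemma~\ref{lem:exp} is that of Bercu and Touati~\cite{BT08}, up to
centering and constants. Rescaling a function to the critical norm is familiar
from local complexity theory~\cite{BBM05}, and a union bound over scales is the
usual way to handle a random variance.

Objectives that are linear plus quadratic in a test function define the
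estimators of~\cite{ASM08,DLMS20,UIJ21}, and recently the validation criteria
of~\cite{LSK26}. Here such a function serves only to analyze the self-normalized
estimator. For finite classes and tests that are not normalized, a short
union-bound analysis is given in \cite[Lemma 4]{ZRJ23}. What we add to these
ideas is the reduction in Proposition~\ref{prop:det} and the resulting proof of
the general theorem.

{\small
\begin{thebibliography}{DLMS20}

\bibitem[ASM08]{ASM08}
A.~Antos, C.~Szepesv\'ari, and R.~Munos.
Learning near-optimal policies with Bellman-residual minimization based fitted
policy iteration and a single sample path.
\emph{Machine Learning}, 71(1):89--129, 2008.

\bibitem[BBM05]{BBM05}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[BT08]{BT08}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
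\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008.

\bibitem[DLMS20]{DLMS20}
N.~Dikkala, G.~Lewis, L.~Mackey, and V.~Syrgkanis.
Minimax estimation of conditional moment models.
arXiv:2006.07201, 2020.

\bibitem[Dud67]{Dud67}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian
processes.
\emph{Journal of Functional Analysis}, 1(3):290--330, 1967.

\bibitem[JH20]{JH20}
N.~Jiang and J.~Huang.
Minimax value interval for off-policy evaluation and policy optimization.
arXiv:2002.02081, 2020.

\bibitem[KRV22]{KRV22}
V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius.
Exponential tail local Rademacher complexity risk bounds without the Bernstein
condition.
arXiv:2202.11461, 2022.

\bibitem[LRS15]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
arXiv:1502.06134, 2015.

\bibitem[LSK26]{LSK26}
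L.~van der Laan, V.~Syrgkanis, and N.~Kallus.
Model selection for off-policy evaluation via Bellman tournaments.
arXiv:2610.35748, 2026.

\bibitem[RS14]{RS14}
A.~Rakhlin and K.~Sridharan.
Online nonparametric regression.
arXiv:1402.2594, 2014.

\bibitem[UIJ+21]{UIJ21}
M.~Uehara, M.~Imaizumi, N.~Jiang, N.~Kallus, W.~Sun, and T.~Xie.
Finite sample analysis of minimax offline reinforcement learning: Completeness,
fast rates and first-order efficiency.
arXiv:2102.02981, 2021.

\bibitem[ZRJ23]{ZRJ23}
H.~Zhu, P.~Rashidinejad, and J.~Jiao.
Importance weighted actor-critic for optimal conservative offline reinforcement
learning.
arXiv:2301.12714, 2023.

\bibitem[ZSM22]{ZSM22}
I.~Ziemann, H.~Sandberg, and N.~Matni.
Single trajectory nonparametric learning of nonlinear dynamics.
arXiv:2202.08311, 2022.

\bibitem[ZW22]{ZW22}
A.~Zanette and M.~J. Wainwright.
Bellman residual orthogonalization for offline reinforcement learning.
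arXiv:2203.12786, 2022.

\end{thebibliography}
}

\end{document}
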